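\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ind}{\mathbf I}

\begin{document}

\title{\Large A Counting Proof of Asymptotic Normality in the\\ Composite Quantile Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the normal limits that Huang (2023) states for the composite quantile estimator of factors and loadings. The statement is false without further conditions: we show that the intercepts must be identified, and that the limit for the factors can fail when $N/T$ diverges, however slowly. We prove both limits, with the stated variances, when the intercepts are identified, $N$ and $T$ are of the same order, and the factors and loadings have slightly more than two moments. Each limit separately holds in a wider range. The proof treats the exact, unconstrained minimizer. It uses no smoothing, chaining or high-dimensional Hessian, and rests on one counting lemma applied finitely many times.
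\end{abstract}

\section{Introduction}

Factors in a large panel are usually estimated by principal components, whose distribution theory is due to \citet{bai2003}. For skewed or heavy-tailed data, \citet{huang2023} replaces squared loss by the composite quantile loss of \citet{zou2008}, and calls the result the composite quantile factor model (CQFM). The main theorem of that paper says that each estimated factor and loading has the normal limit it would have if all other parameters were known.

Such a result is hard to prove because the score of the check function is a step function. The regressors used to estimate one loading are estimated from the same errors, and they could place residuals systematically on one side of the step. \citet{chen2021} avoid this by smoothing the loss and expanding around a Hessian whose dimension grows with the sample. \citet{park2025} carry that method over to composite losses. Both obtain limits for a smoothed estimator, with a compact parameter set, a many times differentiable density, and $N$ and $T$ of the same order. \citet{ando2020} study the unsmoothed loss for errors with moments of all orders. \citet{he2020} expand a finite iterate of the alternating algorithm, with $N/T\to0$ for the factors and $T/N\to0$ for the loadings. See also \citet{liu2026} for dependent errors and \citet{chiang2026} for additive effects.

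This paper takes a different route. Call a unit or a period \emph{bad} if its first-order condition is not close to linear, and let $N\approx T\approx n$ with bounded factors and loadings. If at most $m$ units are bad, all the estimated loadings can be described accurately with about $m\log n$ bits, since the other units follow an explicit formula. For a fixed description, each period is bad with probability about $e^{-\sqrt n}$, independently of the others. So only about $m\log n/\sqrt n$ periods are bad. Exchanging units and periods a few times leaves nothing bad.

The ingredients have precedents. Our preliminary rate starts from the comparison of objective values in \citet{chen2021}. Monotone bracketing of the score goes back to \citet{bahadur1966}. Union bounds over short descriptions are familiar from sample compression \citep{floyd1995}, shrinking sets of bad vertices from expander codes \citep{sipser1996}, and leaving observations out from low-rank estimation \citep{ma2020}. The rotation is removed as in \citet{baing2013}. We have not seen these ideas combined for the check loss.

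We make two contributions. First, we show that Theorem~1 of \citet{huang2023} is false in the generality in which it is stated, so that no proof of the unqualified statement exists. Second, we give a self-contained proof of a corrected version, with the same estimator and the same limits. Remark~\ref{rem:scope} lists what is added and which additions we have shown to be needed.

Section 2 states the model and the limit theorem. Section 3 gives the counterexamples, and Section 4 concludes. All proofs are in the supplement.

\section{Model estimation and the asymptotic results}

\subsection{The model and the estimator}

We observe
\[
Y_{it}=\lambda_{0i}'F_{0t}+\eps_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\]
where $\lambda_{0i},F_{0t}\in\mathbb R^r$ are the rows of $\Lambda_0$ and $F_0$, and $r$ is known. Fix $0<\tau_1<\dots<\tau_K<1$, let $b_{0k}$ be the $\tau_k$-quantile of $\eps_{it}$, and put $\rho_\tau(u)=u(\tau-\ind(u\le0))$. The CQFM estimator $(\hat b,\hat\Lambda,\hat F)$ minimizes
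\begin{equation}\label{eq:obj}
\frac1{NT}\sum_{k=1}^K\sum_{i=1}^N\sum_{t=1}^T\rho_{\tau_k}(Y_{it}-b_k-\lambda_i'F_t)
\end{equation}
over all parameter values. It is normalized so that
\begin{equation}\label{eq:norm}
\hat F'\hat F/T=I_r,\qquad \hat\Lambda'\hat\Lambda/N\ \text{is diagonal with decreasing entries}.
\end{equation}
We fix the signs of the columns by making the diagonal of $F_0'\hat F$ nonnegative.

\subsection{Asymptotic results of the estimators}

Let $n=\min(N,T)\to\infty$, and let $\bar F$ and $\bar\lambda$ be the sample means of the true factors and loadings. Limits of random quantities are in probability.

\begin{assumption}\label{a1}
$\bar F\to0$ and $F_0'F_0/T=\Sigma_{F_0}=I_r$. The matrix $\Sigma_N=\Lambda_0'\Lambda_0/N$ is diagonal and tends to $\Sigma_{\lambda_0}$, whose diagonal entries are positive and strictly decreasing.
\end{assumption}

\begin{assumption}\label{a2}
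$E|\eps_{it}|<\infty$, and $\eps_{it}$ has a bounded density $f_\eps$ that is continuous and positive at each $b_{0k}$.
\end{assumption}

\begin{assumption}\label{a3}
The errors are i.i.d.\ and independent of $(F_0,\Lambda_0)$.
\end{assumption}

\begin{assumption}\label{a4}
(a) For some $c>0$, $\bar\lambda'\Sigma_N^{-1}\bar\lambda\le1-c$ with probability tending to one.
(b) For some $q\ge1$ and $p>2q$, we have $\max(N,T)\le n^q$ and
$T^{-1}\sum_t|F_{0t}|^p+N^{-1}\sum_i|\lambda_{0i}|^p=O_p(1)$.
\end{assumption}

Assumptions \ref{a1}--\ref{a3} correspond to those of \citet{huang2023}. As in Remark~5 there, the true values are taken in the rotation that satisfies \eqref{eq:norm}, so they may depend on $N$ and $T$. That paper asks for a density bounded away from zero. This is impossible on the whole line, and on a supporting interval it makes the errors bounded and implies Assumption~\ref{a2}.

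Assumption~\ref{a4} is new. Part (a) keeps the vector of ones away from the span of the loadings. When $N$ and $T$ are of the same order, any $p>2$ will do in part (b).

Put $f_k=f_\eps(b_{0k})$, $a=\sum_kf_k$, $\psi_{kit}=\tau_k-\ind(\eps_{it}\le b_{0k})$ and $\psi_{it}=\sum_k\psi_{kit}$. Then
\[
\Omega=\operatorname{Var}(\psi_{it})=\sum_{k=1}^K\sum_{l=1}^K\min(\tau_k,\tau_l)\bigl(1-\max(\tau_k,\tau_l)\bigr).
\]
Define
\[
\tilde u_i=\frac1{aT}\sum_{t=1}^TF_{0t}\psi_{it},\qquad
\tilde v_t=\frac{\Sigma_N^{-1}}{aN}\sum_{i=1}^N\lambda_{0i}\psi_{it}.
\]

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, a minimizer of \eqref{eq:obj} exists with probability tending to one. For any $t$ and $i$ with $F_{0t}=O_p(1)$ and $\lambda_{0i}=O_p(1)$,
\[
\hat F_t-F_{0t}=\tilde v_t+o_p(n^{-1/2}),\qquad
\hat\lambda_i-\lambda_{0i}=\tilde u_i+o_p(n^{-1/2}).
\]
Consequently,
\begin{align*}
\sqrt N(\hat F_t-F_{0t})&\overset d\to N\bigl(0,\ \Omega a^{-2}\Sigma_{\lambda_0}^{-1}\bigr)&&\text{if }N=O(T),\\
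\sqrt T(\hat\lambda_i-\lambda_{0i})&\overset d\to N\bigl(0,\ \Omega a^{-2}\Sigma_{F_0}^{-1}\bigr)&&\text{if }T=O(N).
\end{align*}
\end{theorem}

These are the two limits in \citet[Theorem~1]{huang2023}.

\begin{remark}\label{rem:scope}
We have added Assumption~\ref{a4} and the two growth conditions. Section~3 shows that Assumption~\ref{a4}(a) cannot be dropped, and that $N=O(T)$ cannot be relaxed by any diverging factor. We have not shown that Assumption~\ref{a4}(b), or $T=O(N)$ for the loadings, is necessary. In particular, the endpoint $p=2$ is not covered. The proof in \citet{huang2023} imports a uniform law from \citet{chen2021} that assumes bounded factors and loadings, in which case every $p$ is available.
\end{remark}

\begin{remark}\label{rem:P}
The proof uses only two properties of the normalized estimator:
\begin{itemize}
\item[(P1)] its objective value is at most that of the true parameter;
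\item[(P2)] the objective cannot be lowered by changing a single $b_k$, $\lambda_i$ or $F_t$.
\end{itemize}
So the theorem covers every fixed point of alternating minimization that satisfies (P1). If the fitted values of such an estimator have mean square $O_p(1)$, as for an interior solution in a bounded parameter set, then $E|\eps_{it}|<\infty$ is not needed. See Step~1 of Lemma~\ref{l1}.
\end{remark}

\section{The need for additional conditions}

The next result shows that the original three assumptions do not suffice. Ties among minimizers are broken by a rule that ignores the order of the periods and the overall level of the data. Any rule has this property if the data are first centered and the periods randomly permuted.

\begin{theorem}\label{t2}
In each of the following cases there is a one-factor model that satisfies Assumptions 1--3 of \citet{huang2023}, with bounded factors, loadings and errors, in which $\sqrt N(\hat F_t-F_{0t})$ is not $O_p(1)$ for some fixed $t$.
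\begin{itemize}
\item[(a)] $N=N(T)$ is any given sequence with $N/T\to\infty$ and $N\le T\log T$, and Assumption~\ref{a4} holds.
\item[(b)] $N=T$, and Assumption~\ref{a4}(a) fails.
\end{itemize}
\end{theorem}

\begin{remark}
The two parts match two gaps in the original proof. That proof differentiates a quadratic approximation with an $o_p(1)$ remainder and then rescales it by $\sqrt N$, which loses the bias behind (a). Its Lemma~2 separates the intercept from the common component by the inequality $(x^2+y^2)/2\le(x+y)^2$. This fails at $y=-x$, which is the situation in (b).
\end{remark}

\section{Conclusions}

The normal limits proposed for the CQFM estimator hold once identification, growth and mild moment conditions are supplied. They follow by counting the first-order conditions that can fail to be linear. Two questions remain: whether exactly two moments of the factors and loadings suffice, and how far a smoother density relaxes the growth conditions.

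\newpage
\section*{Supplementary material}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Lemmas}

We write $\av\cdot_i$, $\av\cdot_t$ and $\av\cdot$ for averages over units, periods and both. The norm $|\cdot|$ is Euclidean, $\lesssim$ hides a non-random constant, and ``w.h.p.'' means with probability tending to one. Outside an event of arbitrarily small probability, Assumptions \ref{a1} and \ref{a4} hold with non-random bounds and rates. We therefore condition on $(F_0,\Lambda_0)$ and treat them as fixed.

Put $x_t=(1,F_{0t}')'$ and $z_i=(1,\lambda_{0i}')'$, with estimates $\hat x_t$ and $\hat z_i$. The eigenvalues of $\av{x_tx_t'}_t$ and $\av{z_iz_i'}_i$ are bounded away from $0$ and $\infty$. Let
\[
\gamma=\tfrac12-\tfrac qp>0,\qquad \ell=n^{1/2-\gamma},\qquad \nu=\sqrt{(\log n)/n}.
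\]
By Assumption~\ref{a4}(b) and H\"older's inequality, for every set $\cJ$ of periods,
\begin{equation}\label{eq:mom}
\max_t|x_t|\lesssim\ell,\qquad \frac1T\sum_{t\in\cJ}|x_t|^2\lesssim(|\cJ|/T)^{2\gamma}.
\end{equation}
Every definition and statement in this subsection has a \emph{mirror image}, with units and periods exchanged and the same proof.

Let $\beta_k=\hat b_k-b_{0k}$, $u_i=\hat\lambda_i-\lambda_{0i}$ and $v_t=\hat F_t-F_{0t}$. The errors in the fitted values are
\begin{equation}\label{eq:D}
D_{kit}=\beta_k+F_{0t}'u_i+(\lambda_{0i}+u_i)'v_t .
\end{equation}
Put $e_{kit}=\eps_{it}-b_{0k}$ and $g_k(d)=\Pr(e_{kit}\le d)-\tau_k$. The function $g_k$ is nondecreasing and Lipschitz, with $g_k(0)=0$ and $g_k'(0)=f_k>0$.

We use two inequalities for independent variables $\xi_j$. If $|\xi_j|\le a_j$, then
\[
\Pr\Bigl(\Bigl|\sum(\xi_j-E\xi_j)\Bigr|>s\Bigr)\le2\exp\Bigl(-\frac{s^2}{2\sum a_j^2}\Bigr)
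\]
by \citet{hoeffding1963}. If $E\xi_j=0$ and $\theta|\xi_j|\le1$ with $\theta>0$, then Markov's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
\begin{equation}\label{eq:ch}
\Pr\Bigl(\sum\xi_j>\theta\sum E\xi_j^2+y/\theta\Bigr)\le e^{-y}.
\end{equation}

The first lemma gives rough rates.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1}--\ref{a4}, w.h.p.\ a minimizer exists and
\[
|\beta|+\av{|u_i|^2}_i^{1/2}+\av{|v_t|^2}_t^{1/2}\lesssim\nu,\qquad
\max_i|u_i|+\max_t|v_t|\lesssim n^{-\gamma/3}.
\]
\end{lemma}

\begin{proof}
Let $H(d)=d^2/(1+|d|)$. This function is convex and 1-Lipschitz, with $|d|\le1+H(d)$ and $H(Cd)\le C^2H(d)$ for $C\ge1$. Put
\[
\phi_{kit}(d)=\rho_{\tau_k}(e_{kit}-d)-\rho_{\tau_k}(e_{kit})=\int_0^d\{\ind(e_{kit}\le s)-\tau_k\}\,ds .
\]
It is 1-Lipschitz, and $E\phi_{kit}(d)=\int_0^dg_k\ge cH(d)$ for some $0<c\le\min(\tau_1,1-\tau_K)$.

Consider the matrices $(d_{it})$ of rank at most $2r+1$ with entries bounded by $n^{3q}$, together with their entrywise truncations at $\pm n^{1/4}$. Rounding the factors of a singular value decomposition gives $e^{C(N+T)\log n}\le e^{2CNT\nu^2}$ matrices that approximate all of them within $1/n$ in each entry. By Hoeffding's inequality and a union bound, w.h.p.\ all these matrices satisfy
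\begin{equation}\label{eq:all}
\av{\phi_{kit}(d_{it})}\ge c\av{H(d_{it})}-C\nu\bigl(\nu+\av{d_{it}^2}^{1/2}\bigr).
\end{equation}
The same argument on a grid of polynomial size shows that w.h.p., for all $i$ and $|u|\le n^{4q}$,
\begin{equation}\label{eq:one}
\av{\phi_{kit}(F_{0t}'u)}_t\ge c\av{H(F_{0t}'u)}_t-C\nu(1+|u|).
\end{equation}

\emph{Step 1: consistency.} Let $\sigma^2=\nu^2+\sum_k\av{H(D_{kit})}$. Property (P1) says that $\sum_k\av{\phi_{kit}(D_{kit})}\le0$. Since $\phi_{kit}(d)\ge c|d|-2|e_{kit}|$, this gives $\av{|D_{kit}|}=O_p(1)$. So w.h.p.\ \eqref{eq:all} applies to each matrix $D_k$, and
\begin{equation}\label{eq:basic}
\sigma^2\lesssim\nu\bigl(\nu+\max_k\av{D_{kit}^2}^{1/2}\bigr).
\end{equation}
By the integral formula, truncating $d$ at $\pm n^{1/4}$ raises $\phi_{kit}(d)-cH(d)$ by at most $(|e_{kit}|-n^{1/4})_+$. Applying \eqref{eq:all} to the truncation of $D_k$ therefore gives
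\[
\sigma^2\lesssim\nu n^{1/4}+\sum_k\av{(|e_{kit}|-n^{1/4})_+}=o_p(1).
\]
The finite mean is not used again. If $\av{D_{kit}^2}=O_p(1)$ is known, then \eqref{eq:basic} holds and gives $\sigma=o_p(1)$ without it.

\emph{Step 2: coordinates.} By Assumption~\ref{a4}(b), for a large constant $L$ the matrix $\av{x_tx_t'\ind(|x_t|\le L)}_t$ has a bounded inverse. Multiplying $x_t\ind(|x_t|\le L)$ by this inverse gives bounded vectors $A_t$ with $\av{A_tx_t'}_t=I_{r+1}$. Likewise choose bounded $B_i$ with $\av{B_iz_i'}_i=I_{r+1}$. Stack them as the rows of $A$ and $B$, and let $A_1$ and $B_1$ be the last $r$ columns.

Let $M=\hat F\hat\Lambda'$. Jensen's inequality gives $\av{|D_{kit}|}\lesssim\sigma$, so
\[
A'MB/(NT)=\operatorname{diag}(-\beta_k,I_r)+O(\sigma).
\]
The left side has rank at most $r$. Hence $|\beta_k|\lesssim\sigma$. So far we have used only (P1), and the bounds hold simultaneously for all parameters with that property. The corresponding pairs $(b,F\Lambda')$ thus form a compact set, and a minimizer exists.

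Define
\[
F^*=MB_1/N,\qquad\Lambda^*=M'A_1/T,\qquad G=A_1'MB_1/(NT)=I_r+O(\sigma).
\]
Since $G=(A_1'\hat F/T)(\hat\Lambda'B_1/N)$, both of these factors are invertible. Therefore
\begin{equation}\label{eq:skel}
\hat F=F^*W,\qquad\hat\Lambda=\Lambda^*W_1,\qquad WW_1'=G^{-1},\qquad M=F^*G^{-1}\Lambda^{*\prime},
\end{equation}
for invertible $W$ and $W_1$. The last identity is the classical skeleton formula. Let $u_i^*$ and $v_t^*$ be the rows of $\Lambda^*-\Lambda_0$ and $F^*-F_0$. Then $|u_i^*|\lesssim\av{|D_{1it}-\beta_1|}_t$, and similarly for $v_t^*$. By Jensen's inequality,
\begin{equation}\label{eq:H}
\av{H(|u_i^*|)}_i+\av{H(|v_t^*|)}_t\lesssim\sigma^2 .
\end{equation}

\emph{Step 3: rates.} By (P2), $\lambda_{0i}+u_i^*$ minimizes the loss of unit $i$ with regressors $F^*G^{-1}$ and intercepts $\hat b$. By \eqref{eq:H}, these regressors differ from $F_0$ by $O(\sigma)$ on average. Comparing the minimizer with $\lambda_{0i}$ and using the Lipschitz property gives
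\[
\sum_k\av{\phi_{kit}(F_{0t}'u_i^*)}_t\lesssim\sigma(|z_i|+|u_i^*|).
\]
Also $\av{H(F_{0t}'u)}_t\gtrsim H(|u|)$, by Jensen's inequality and $u=A_1'F_0u/T$. So \eqref{eq:one} yields $H(|u_i^*|)\lesssim\sigma(|z_i|+|u_i^*|)$. As $|u_i^*|\le1+H(|u_i^*|)$ and $\sigma=o_p(1)$, we obtain, with the mirror image,
\begin{equation}\label{eq:max}
\max_iH(|u_i^*|)+\max_tH(|v_t^*|)\lesssim\sigma\ell .
\end{equation}
Put $\kappa=1+\sigma\ell$. Since $d^2\le(2+H(d))H(d)$, the mean squares of $u_i^*$ and $v_t^*$ are $O(\kappa\sigma^2)$. By \eqref{eq:skel}, $\av{D_{kit}^2}^{1/2}\lesssim\sqrt\kappa\,\sigma+\kappa\sigma^2$. Insert this in \eqref{eq:basic}. Because $\nu\kappa\to0$, we get $\sigma^2\lesssim\nu^2\kappa=\nu^2+(\nu\ell)\nu\sigma$, and so $\sigma\lesssim\nu$. This proves the stated bounds for $\beta$, $u_i^*$ and $v_t^*$.

\emph{Step 4: normalization.} By \eqref{eq:norm} and \eqref{eq:skel}, $W'(I_r+O(\nu))W=I_r$. So $W$ and $W_1$ are within $O(\nu)$ of the same orthogonal matrix $S$, and $\hat\Lambda'\hat\Lambda/N=S'\Sigma_NS+O(\nu)$. Comparing ordered eigenvalues gives $\hat\Lambda'\hat\Lambda/N=\Sigma_N+O(\nu)$, whence $\Sigma_NS-S\Sigma_N=O(\nu)$. The diagonal entries of $\Sigma_N$ are separated, so the sign convention gives $S=I_r+O(\nu)$. Thus $|u_i-u_i^*|\lesssim\nu|z_i|$ and $|v_t-v_t^*|\lesssim\nu|x_t|$, which completes the proof.
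\end{proof}

We measure remainders against the scales
\[
\mu=n^{-1/2}+|\beta|+\av{|z_i||u_i|}_i+\av{|x_t||v_t|}_t,\qquad
w_i=|u_i|+\mu|z_i|,\qquad w_t=|v_t|+\mu|x_t|.
\]
The subscript shows whether a unit or a period is meant. From now on we work on the event of Lemma~\ref{l1}. There $\mu\lesssim\nu$, and by \eqref{eq:D},
\begin{equation}\label{eq:w}
n^{-1/2}\le w_i\lesssim n^{-\gamma/3},\qquad
\av{|z_i|w_i}_i\lesssim\mu,\qquad
\av{|z_i||D_{kit}|}_i\lesssim w_t .
\end{equation}
Let $\hat\psi_{kit}$ denote any subgradient of $\rho_{\tau_k}$ at the residual, that is,
\[
\tau_k-\ind(e_{kit}\le D_{kit})\le\hat\psi_{kit}\le\tau_k-\ind(e_{kit}<D_{kit}).
\]
The remainder in period $t$ is
\[
R_t=\max_{k,\hat\psi}\bigl|\av{\hat z_i\{\hat\psi_{kit}+g_k(D_{kit})\}-z_i\psi_{kit}}_i\bigr|,
\]
and $R_i$ is its mirror image. The second lemma is the counting step.

\begin{lemma}\label{l2}
Let Assumptions \ref{a1}--\ref{a4} hold. Let $\pi\in(0,1]$ and $\delta\ge1/\log n$ be non-random sequences with $\delta\to0$. There is a constant $C$ such that w.h.p.\ the following implication holds. If, for some matrix $\Gamma$ with $|\Gamma|\le1$, at most $\pi N$ units violate
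\begin{equation}\label{eq:good}
|u_i-\tilde u_i-\Gamma z_i|\le\delta w_i,
\end{equation}
then at most $\pi n^{-\gamma/2}T$ periods violate $R_t\le C\delta w_t$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\pi n^{-\gamma/2}T\rfloor+1$. It suffices to show that $\sum_{t\in\cJ}R_t\le C\delta\sum_{t\in\cJ}w_t$ for every set $\cJ$ of $m$ periods. For this it is enough to bound
\[
Z=\sum_{t\in\cJ}\sum_{i=1}^Ns_t\bigl[\hat z_{ij}\{\hat\psi_{kit}+g_k(D_{kit})\}-z_{ij}\psi_{kit}\bigr]
\]
by a constant times $\delta N\sum_{t\in\cJ}w_t$, for all $\cJ$, $k$, coordinates $j$, signs $s_t$ and subgradients.

\emph{Step 1: leave out $\cJ$.} Let $\tilde u_i^{\cJ}$ be the sum defining $\tilde u_i$ without the terms $t\in\cJ$. We have $m/T\le2n^{-\gamma/2}$. By \eqref{eq:mom} and Hoeffding's inequality, the event
\begin{equation}\label{eq:out}
|\tilde u_i-\tilde u_i^{\cJ}|>\delta n^{-1/2}
\end{equation}
has probability at most $\chi=2r\exp(-c\delta^2n^{\gamma^2})$. For fixed $\cJ$ these events are independent across units. Since $(NT\chi)^m\to0$, w.h.p.\ no $\cJ$ has $m$ units satisfying \eqref{eq:out}. Let $\cI$ be the set of units that satisfy \eqref{eq:out} or violate \eqref{eq:good}. Then
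\[
|\cI|+m\le\pi N+2m\le3mNn^{\gamma/2-1}.
\]

\emph{Step 2: encode the estimator.} Round $\beta_k$, $\mu$, $\Gamma$, $(u_i)_{i\in\cI}$ and $(v_t)_{t\in\cJ}$ to multiples of $n^{-2}$, and mark the rounded values by a circle. The \emph{code} consists of these bounded numbers together with $\cI$, $\cJ$, $k$, $j$ and the signs. It lies in a non-random set of size at most $e^y$, where
\[
y=CmNn^{\gamma/2-1}\log n .
\]
Given a code, set $u_i^\circ=\tilde u_i^{\cJ}+\Gamma^\circ z_i$ for $i\notin\cI$. For all $i$ and all $t\in\cJ$, define
\begin{gather*}
D_{it}^\circ=\beta_k^\circ+F_{0t}'u_i^\circ+(\lambda_{0i}+u_i^\circ)'v_t^\circ,\qquad
h_{it}=15\delta|x_t|\bigl(|u_i^\circ|+\mu^\circ|z_i|\bigr),\\
z_i^\circ=(1,(\lambda_{0i}+u_i^\circ)')',\qquad
d_{it}=D_{it}^\circ-\operatorname{sgn}(s_tz_{ij}^\circ)h_{it}.
\end{gather*}
\emph{For a fixed code, these quantities depend only on the errors outside $\cJ$.}

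For the actual code, $|u_i-u_i^\circ|\le3\delta w_i$ for every $i$. So $|u_i^\circ|+\mu^\circ|z_i|$ lies between $w_i/2$ and $2w_i\le1$, and
\[
|D_{kit}-D_{it}^\circ|\le2|x_t||u_i-u_i^\circ|+Cn^{-2}|z_i|\le7\delta|x_t|w_i<h_{it}.
\]
By \eqref{eq:w}, we also have $\av{|z_i|h_{it}}_i\lesssim\delta w_t$.

\emph{Step 3: bracket the score.} Let $\eta_{it}(d)=\Pr(e_{kit}\le d)-\ind(e_{kit}\le d)$, so that $\eta_{it}(0)=\psi_{kit}$. The indicator is monotone and $g_k$ is Lipschitz. Hence
\[
\eta_{it}(D_{it}^\circ+h_{it})-Ch_{it}\le\hat\psi_{kit}+g_k(D_{kit})\le\eta_{it}(D_{it}^\circ-h_{it})+Ch_{it}.
\]
The middle term is at most one in absolute value, and $|\hat z_i-z_i^\circ|\le h_{it}$. Therefore
\begin{equation}\label{eq:Z}
Z\le\sum_{t\in\cJ}\sum_i\xi_{it}+C\delta N\sum_{t\in\cJ}w_t,\qquad
\xi_{it}=s_t\{z_{ij}^\circ\eta_{it}(d_{it})-z_{ij}\eta_{it}(0)\}.
\end{equation}

\emph{Step 4: count.} Fix any code and condition on the errors outside $\cJ$. The $\xi_{it}$ are then independent and centered. If $\max_i|u_i^\circ|\le1$, they satisfy $|\xi_{it}|\lesssim\ell$, and their conditional variances satisfy
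\[
V_{it}\lesssim|z_i|^2|d_{it}|+|u_i^\circ|^2.
\]
Apply \eqref{eq:ch} with $\theta=n^{-\gamma/4}/\ell$ and with $2y$ in place of $y$, and sum over the codes. With probability at least $1-e^{-y}$, every code with $\max_i|u_i^\circ|\le1$ satisfies
\[
\sum_{t\in\cJ}\sum_i\xi_{it}\le\theta\sum_{t\in\cJ}\sum_iV_{it}+2y/\theta .
\]
For the actual code, $|d_{it}|\le|D_{kit}|+2h_{it}$ and $|u_i^\circ|^2\le2w_i$. So $\av{V_{it}}_i\lesssim\ell w_t$ by \eqref{eq:w}. Moreover,
\[
y/\theta=CmNn^{-1/2-\gamma/4}\log n,\qquad mn^{-1/2}\le\sum_{t\in\cJ}w_t.
\]
The sum of the $\xi_{it}$ is therefore at most $Cn^{-\gamma/4}(\log n)N\sum_{t\in\cJ}w_t$. Since $\delta\ge1/\log n$, the bound on $Z$ follows from \eqref{eq:Z}.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\begin{proof}
\emph{Step 1: the first-order conditions.} We first check that, uniformly in $k$ and $t$ and at a non-random rate,
\begin{equation}\label{eq:lin}
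\av{|\hat z_ig_k(D_{kit})-f_kz_iD_{kit}|}_i=o(w_t).
\end{equation}
Units with $|D_{kit}|\le n^{-\gamma/6}$ contribute $o(w_t)$, by \eqref{eq:w}, $g_k'(0)=f_k$ and $\max_i|u_i|\to0$. By Lemma~\ref{l1},
\[
\av{D_{kit}^2}_i^{1/2}\lesssim|v_t|+\nu|x_t|\lesssim\min\bigl(n^{-\gamma/3},\,w_t\sqrt{\log n}\bigr).
\]
So the other units form a fraction $O(n^{-\gamma/3})$. By Cauchy--Schwarz and the mirror image of \eqref{eq:mom}, they contribute $O(n^{-\gamma^2/3}w_t\sqrt{\log n})$. This proves \eqref{eq:lin}, and hence
\begin{equation}\label{eq:score}
\av{\hat z_i\hat\psi_{kit}}_i=\av{z_i(\psi_{kit}-f_kD_{kit})}_i+O(R_t)+o(w_t).
\end{equation}

Put $P=\av{F_{0t}v_t'}_t$, $Q=\av{\lambda_{0i}u_i'}_i$ and $\bar\beta=\sum_kf_k\beta_k/a$. All three are $O(\mu)$. By (P2), $\sum_k\av{\hat\lambda_i\hat\psi_{kit}}_i=0$ for some subgradients. Substitute \eqref{eq:D} in \eqref{eq:score}, sum over $k$ and solve for $v_t$. With the mirror image, this gives
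\begin{align}
v_t&=\tilde v_t-\Sigma_N^{-1}(\bar\lambda\bar\beta+QF_{0t})+O(R_t)+o(w_t),\label{eq:v}\\
u_i&=\tilde u_i-(\bar F\bar\beta+P\lambda_{0i})+O(R_i)+o(w_i).\label{eq:u}
\end{align}

\emph{Step 2: nothing is bad.} Say that $\mathcal S(\pi)$ holds if, for some non-random $\delta\to0$, w.h.p.\ at most $\pi N$ units have $R_i>\delta w_i$ and at most $\pi T$ periods have $R_t>\delta w_t$. The statement $\mathcal S(1)$ is trivial. By \eqref{eq:v} and \eqref{eq:u}, $\mathcal S(\pi)$ supplies the hypothesis of Lemma~\ref{l2} and of its mirror image, with a larger $\delta\to0$. Thus
\[
\mathcal S(\pi)\ \Longrightarrow\ \mathcal S(\pi n^{-\gamma/2}).
\]
After $\lfloor2q/\gamma\rfloor+1$ applications, $\pi\max(N,T)<1$. Hence $R_i=o_p(w_i)$ and $R_t=o_p(w_t)$, uniformly in $i$ and $t$.

\emph{Step 3: rotation and intercepts.} The averages $\av{\tilde u_i\lambda_{0i}'}_i$, $\av{\tilde v_t}_t$ and $\av{\psi_{kit}}$ have mean zero and variance $O(1/(NT))$, so they are $o_p(\mu)$. Multiply \eqref{eq:u} by $\lambda_{0i}'$ and average. Since $\bar F\to0$,
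\[
Q'=-P\Sigma_N+o_p(\mu).
\]
By \eqref{eq:norm}, $P+P'$ and the off-diagonal entries of $Q+Q'$ are $O(\nu^2)=o(\mu)$. So the diagonal of $P$ and the off-diagonal entries of $\Sigma_NP-P\Sigma_N$ are $o_p(\mu)$. The diagonal entries of $\Sigma_N$ are separated, and therefore $P$ and $Q$ are $o_p(\mu)$.

By (P2) for $b_k$, $\av{\hat\psi_{kit}}=0$ for some subgradients. Averaging the first coordinate of \eqref{eq:score} over $t$ gives $\av{D_{kit}}=o_p(\mu)$. On the other hand, \eqref{eq:D} and \eqref{eq:v} give
\[
\av{D_{kit}}=\beta_k+\bar\lambda'\av{v_t}_t+o_p(\mu)=\beta_k-(\bar\lambda'\Sigma_N^{-1}\bar\lambda)\bar\beta+o_p(\mu).
\]
Averaging over $k$ with weights $f_k/a$ yields $(1-\bar\lambda'\Sigma_N^{-1}\bar\lambda)\bar\beta=o_p(\mu)$. By Assumption~\ref{a4}(a), $\bar\beta=o_p(\mu)$, and then $\beta=o_p(\mu)$.

\emph{Step 4: the limits.} Equations \eqref{eq:v} and \eqref{eq:u} now read $v_t=\tilde v_t+o_p(w_t)$ and $u_i=\tilde u_i+o_p(w_i)$, uniformly. Inserting them in the definition of $\mu$ gives
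\[
\mu\le n^{-1/2}+\av{|z_i||\tilde u_i|}_i+\av{|x_t||\tilde v_t|}_t+o_p(\mu).
\]
Since $E|\tilde u_i|+E|\tilde v_t|\lesssim n^{-1/2}$, we get $\mu=O_p(n^{-1/2})$. Hence
\begin{equation}\label{eq:final}
\max_i\frac{|u_i-\tilde u_i|}{|\tilde u_i|+|z_i|n^{-1/2}}+\max_t\frac{|v_t-\tilde v_t|}{|\tilde v_t|+|x_t|n^{-1/2}}=o_p(1),
\end{equation}
which contains both expansions.

Finally, $\sqrt N\tilde v_t$ and $\sqrt T\tilde u_i$ are weighted sums of bounded, centered, i.i.d.\ variables. Their covariances are $\Omega a^{-2}\Sigma_N^{-1}$ and $\Omega a^{-2}I_r$, and their largest weights tend to zero by \eqref{eq:mom}. The Lindeberg central limit theorem gives the two limits.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
Take $r=K=1$ and $\tau_1=1/2$, and drop the index $k$. In both parts the factors are multiplied by an independent random sign $\varsigma$, which makes them random with mean zero. It suffices to argue given $\varsigma=1$.

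(a) Let the loadings repeat the pattern $1,2$. Let the factors repeat $0,c_0,-c_0$, where $c_0=\sqrt{3/2}$, and let $T$ run through multiples of three. Since $N/T\to\infty$, there is a continuous nondecreasing function $\omega\le1$ with $\omega(0)=0$ and
\begin{equation}\label{eq:omega}
\omega(T^{-1/2})\sqrt{N/T}\to\infty .
\end{equation}
Let $f_\eps=1$ on $[-1/2,0]$ and $f_\eps=1+\omega$ on $[0,L]$, where $L\in[1/4,1/2]$ makes the total mass one. This density is continuous and lies between 1 and 2 on its support. Its median is zero, and Assumptions \ref{a1}--\ref{a4} hold. For $|x|\le1/4$,
\[
|g(x)|\ge|x|,\qquad g(x)+g(-x)=\int_0^{|x|}\omega .
\]
Only these local facts and Assumption~\ref{a2} are used, so the density could also be made continuous and positive on the whole line.

Apply Lemma~\ref{l2} with $\pi=1$ and $\delta=1/\log T$; its hypothesis is then automatic. W.h.p., all but $o(T)$ periods satisfy $R_t\le Cw_t/\log T$. Periods with the same factor value are exchangeable, so this bound holds w.h.p.\ for $t=1,2,3$. For these periods $w_t=O_p(T^{-1/2})$ by Step~4 of the proof of Theorem~\ref{t1}, and so $R_t=O_p(N^{-1/2})$. The first-order condition for $F_t$ gives
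\[
\av{\hat\lambda_ig(D_{it})}_i=\av{\lambda_{0i}\psi_{it}}_i+O(R_t)=O_p(N^{-1/2}).
\]

Suppose that $v_t=O_p(N^{-1/2})$ for $t=1,2,3$. The function $g$ is Lipschitz and w.h.p.\ all $\hat\lambda_i$ lie in $[1/2,3]$. So $\av{\hat\lambda_ig(\beta+F_{0t}u_i)}_i=O_p(N^{-1/2})$ for these $t$. The case $t=1$ gives $\beta=O_p(N^{-1/2})$. Adding the cases $t=2$ and $t=3$ then gives
\[
\Bigl\langle\hat\lambda_i\int_0^{c_0|u_i|}\omega\Bigr\rangle_i=O_p(N^{-1/2}).
\]
The variables $\sqrt T\tilde u_i$ are i.i.d.\ with a nondegenerate normal limit. By \eqref{eq:final}, w.h.p.\ a fixed positive fraction of the units have $|u_i|\ge2T^{-1/2}$. The left side is therefore at least a constant times $T^{-1/2}\omega(T^{-1/2})$. This contradicts \eqref{eq:omega}.

(b) Let $N=T$ be even, let $s=N^{-1/3}$, and take uniform errors. Consider the two models
\[
\lambda_{0i}=1,\quad F_{0t}=(-1)^t,\qquad\text{and}\qquad
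\lambda_{0i}=\sqrt{1+s^2},\quad F_{0t}=\frac{(-1)^t+s}{\sqrt{1+s^2}} .
\]
Both satisfy Assumptions \ref{a1}--\ref{a3}. With the same errors, their data differ by the constant $s$, which the intercept absorbs. So $|\hat F_1|$ is the same in both models. The two values of $|F_{01}|$ differ by $s+O(s^2)$, and $\sqrt Ns\to\infty$. Hence $\sqrt N(\hat F_1-F_{01})$ is not $O_p(1)$ in at least one of them.
\end{proof}

\end{document}
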